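\documentclass{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\gd}{\gamma_{\rm d}}

\begin{document}
\title{Beyond the Allowed Strength of Shrinking: Margin Perceptrons Solve the 1-Norm Soft Margin Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The perceptron with margin and error-driven weight shrinking approximates the maximal margin hyperplane when the data are separable and the shrinking is weak enough. We ask what it computes otherwise. We show that its update is a stochastic gradient step in hyperbolic geometry for the hinge loss divided by $\sqrt{r^2-\|\vec w\|^2}$, with the radius $r$ set by the strength of shrinking, and that the minimizers of this ratio are the 1-norm soft margin solutions. With constant shrinking the unmodified algorithm settles near one point of the SVM regularization path. With variable shrinking a single run follows the whole path. For patterns of length at most $R$ and mean squared error $\zeta r^2$, error-driven shrinking reaches one point in $O(r^2R^2/\zeta)$ updates and traces the path in $O(r^2R^2/\zeta^2)$ updates, whatever the size of the training set. Both orders are optimal among algorithms whose weight vectors are linear combinations of training patterns.
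\end{abstract}

\section{Introduction}
Training sets are seldom separable with a satisfactory margin, which is why Support Vector Machines (SVMs) are normally used with a soft margin \cite{CV}. If the slacks are penalized quadratically the task reduces to a hard margin one in an extended space \cite{FS}. The more common 1-norm penalty, which gives the L1-SVM, is not covered by this reduction.

This difference has divided primal online algorithms into two families. The perceptron with margin \cite{KM}, ROMMA \cite{LL} and ALMA \cite{Gen} are error-driven, i.e., they change their state only when a pattern is a margin error, and they aim at the hard margin solution. NORMA \cite{KSW} and Pegasos \cite{SSS} solve the L1-SVM problem by stochastic gradient descent and must therefore shrink the weight vector at every presentation of a pattern.

Panagiotakopoulos and Tsampouka \cite{PT12} carried shrinking over to the first family by applying it on margin errors only. On separable data with maximum margin $\gd$ and patterns of length at most $R$ their algorithms attain a fraction $1-\zeta$ of $\gd$. Constant shrinking needs $O((R/\gd)^2\zeta^{-1}\ln\zeta^{-1})$ updates but its strength has to stay below a value determined by $\gd$. Variable shrinking is free of this restriction and needs $O((R/\gd)^2\zeta^{-2})$ updates. For inseparable data related forms of error-driven shrinking have been analyzed through mistake bounds \cite{CBG,DSS}, which do not say where the weight vector goes. In later work Panagiotakopoulos and Tsampouka judged that the L1-SVM problem seems to be out of the reach of fully primal large margin perceptrons \cite{PT13}.

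Here we ask what the two algorithms of \cite{PT12} compute when shrinking exceeds its allowed strength or the data are inseparable. The usual analysis of stochastic gradient descent does not apply, because the amount of shrinking per presentation is proportional to the current error rate and the mean update is in general not a Euclidean gradient. We find that it is a gradient in hyperbolic geometry and that both algorithms, exactly as they stand, solve the L1-SVM problem. The soft margin solutions are labeled by a radius $r<1/\gd$. Constant shrinking selects one radius. Variable shrinking passes through all radii in turn, and its convergence on separable data marks the end of the regularization path. The two bounds quoted above extend to the whole path with $1/\gd$ replaced by $r$.

The closest earlier result we know of concerns the stochastic batch perceptron of Cotter, Shalev-Shwartz and Srebro \cite{CSS}. It also updates on randomly chosen margin errors and reaches any L1-SVM solution, but it recomputes its threshold from the entire dataset at each step and its bound on the number of updates grows like $\zeta^{-2}$ for one solution. We obtain $\zeta^{-1}$ with a strictly online rule. The algorithms of \cite{HCL,PT10} solve the L1-SVM problem by storing a variable for each pattern. The regularization path can be computed exactly \cite{HRTZ}, although it may have exponentially many pieces \cite{GJM}, or approximated by batch optimization on a grid \cite{GJL,Ndi}. Gradient methods are known to follow regularization paths for least squares \cite{TY} and, asymptotically in direction, for strictly decreasing losses \cite{JDST}. Hyperbolic geometry has entered perceptron learning before as the geometry of the data \cite{Web}. In our case the data are Euclidean and the geometry is created by the shrinking.

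Section 2 describes the algorithms and their hidden objective. Section 3 contains the analysis. In Sect.~4 we prove matching lower bounds and compare with other algorithms, and Sect.~5 concludes.

\section{The Algorithms}
Let $\vec y_1,\dots,\vec y_m$ be the training patterns, augmented if a bias is desired and multiplied by their labels, with $\|\vec y_k\|\le R$. Separability is not assumed. We set $\gd\equiv\max_{\|\vec u\|\le1}\min_k\vec u\cdot\vec y_k$, so that $\gd=0$ and $1/\gd=\infty$ for inseparable data. We write $x_+\equiv\max\{x,0\}$ and denote by $[x]$ the integer part of $x$.

All algorithms start from $\vec a_0=\vec0$ and, when presented with $\vec y_k$, perform
\begin{equation}\label{update}
\vec a_{t+1}=\vec a_t+\eta_t\vec y_k\qquad\mbox{if}\qquad\vec a_t\cdot\vec y_k\le b_t\enspace.
\end{equation}
Otherwise they do nothing, so $t$ counts updates only. The sequences $\eta_t>0$ and $b_t\ge0$ are non-decreasing and fixed in advance. The weight vector which undergoes shrinking is $\vec w_t\equiv\vec a_t/b_t$, with $\vec w_0=\vec0$. The algorithm has converged when no pattern satisfies the condition in (\ref{update}), which never happens on inseparable data. We consider three choices, the first two being those of \cite{PT12}.
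\begin{itemize}
\item The margin perceptron with constant shrinking (MPCS) has $\eta_t=\eta(1-s)^{-t}$ and $b_t=b(1-s)^{1-t}$, where $s\equiv\eta\lambda\in(0,1)$.
\item The margin perceptron with variable shrinking (MPVS) has $\eta_t=\eta(t+1)^n$ and $b_t=b(t+1)^n$, where $n\ge0$ is an integer.
\item The mean perceptron has $\eta_t=1$ and $b_t=t/r^2$, so that $\vec w_t$ is $r^2$ times the mean of the margin errors. This is the perceptron form \cite{PT13} of Pegasos with a clock that advances on margin errors only.
\end{itemize}
As in \cite{PT12} we put $\delta\equiv\eta R^2/b$ and $\epsilon\equiv(n+1)^{-1}$. Presentation is called \emph{random} if the patterns are drawn independently and uniformly. It is \emph{in epochs} if each epoch contains every pattern once, in an arbitrary order which may vary.

The L1-SVM problem with regularization parameter $\mu>0$ is the minimization of
\[
\J_\mu(\vec w)\equiv H(\vec w)+\frac\mu2\|\vec w\|^2\enspace,\qquad
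H(\vec w)\equiv\frac1m\sum_{k=1}^m(1-\vec w\cdot\vec y_k)_+\enspace.
\]
We denote the minimum by $\J^*_\mu$. Error-driven shrinking corresponds to a regularizer which multiplies the loss, namely to the objective
\begin{equation}\label{Phi}
\Phi_r(\vec w)\equiv\frac{H(\vec w)}{\sqrt{r^2-\|\vec w\|^2}}\enspace,\qquad\|\vec w\|<r\enspace.
\end{equation}
To see this set $r^2=1/(\lambda b)$. The update of MPCS then reads
\begin{equation}\label{pole}
\vec w_{t+1}=(1-s)\vec w_t+sr^2\vec y_k\qquad\mbox{if}\qquad\vec w_t\cdot\vec y_k\le1\enspace.
\end{equation}
Let us regard the ball $\|\vec w\|<r$ as the Klein model of hyperbolic space. The point $r^2\vec y_k$ is the pole of the hyperplane $\vec w\cdot\vec y_k=1$, and when this hyperplane meets the ball its perpendiculars are the lines through the pole. Thus, (\ref{pole}) moves along the hyperbolic perpendicular to the violated constraint. Moreover, wherever $H$ is differentiable the fraction of margin errors equals $H-\vec w\cdot\nabla H$, and the mean change of $\vec w$ per presentation is
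\[
-s\left(r^2\nabla H+(H-\vec w\cdot\nabla H)\vec w\right)
=-s\sqrt{r^2-\|\vec w\|^2}\;(r^2I-\vec w\vec w^{\rm T})\nabla\Phi_r(\vec w)\enspace.
\]
Up to a positive factor, $r^2I-\vec w\vec w^{\rm T}$ is the inverse metric of the Klein model. This picture guides the analysis. The proofs are algebraic and do not depend on it, and they allow $\vec w_t$ to leave the ball.

\section{Theoretical Analysis}
We first identify the minimizers of (\ref{Phi}) with the regularization path.

\begin{theorem}\label{thpath}
For $0<r<1/\gd$ the function $\Phi_r$ has a unique minimizer $\vec w^*_r$. It is the minimizer of $\J_\mu$ for $\mu=\mu_r\equiv H(\vec w^*_r)/q_r$, where $q_r\equiv r^2-\|\vec w^*_r\|^2$. Moreover, there are $\theta_k\in[0,1]$, vanishing if $\vec w_r^*\cdot\vec y_k>1$, such that
\begin{equation}\label{kkt}
\frac1m\sum_k\theta_k\vec y_k=\mu_r\vec w^*_r\enspace,\qquad\frac1m\sum_k\theta_k=\mu_rr^2\enspace,
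\end{equation}
and for every $\vec w$
\begin{equation}\label{support}
H(\vec w)\ge\mu_r(r^2-\vec w\cdot\vec w^*_r)\enspace.
\end{equation}
Finally, $r\mapsto\mu_r$ is a decreasing bijection from $(0,1/\gd)$ onto the set of all $\mu>0$ for which the L1-SVM solution has non-zero loss.
\end{theorem}

\begin{proof}
Let $\vec w^*$ minimize $\J_\mu$ and assume $H(\vec w^*)>0$. The optimality conditions state that $\mu\vec w^*=\frac1m\sum_k\theta_k\vec y_k$ with $\theta_k\in[0,1]$, where $\theta_k=1$ if $\vec w^*\cdot\vec y_k<1$ and $\theta_k=0$ if $\vec w^*\cdot\vec y_k>1$. Hence $H(\vec w^*)=\frac1m\sum_k\theta_k-\mu\|\vec w^*\|^2$. Defining $q\equiv H(\vec w^*)/\mu$ and $r=r(\mu)\equiv(\|\vec w^*\|^2+q)^{1/2}$ we obtain (\ref{kkt}). Then (\ref{support}) follows from $x_+\ge\theta_kx$. For $\|\vec w\|<r$ we have
\[
r^2-\vec w\cdot\vec w^*=\tfrac12\left(q+(r^2-\|\vec w\|^2)+\|\vec w-\vec w^*\|^2\right)\ge\sqrt q\sqrt{r^2-\|\vec w\|^2}
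\]
with equality only at $\vec w^*$. By (\ref{support}), $\vec w^*$ is the unique minimizer of $\Phi_r$, and the minimum is $\mu\sqrt q$. In particular $r$ determines $\vec w^*$ and $\mu=H(\vec w^*)/q$, so $r(\mu)$ is injective. Inequality (\ref{support}) also shows that $H>0$ on the closed ball of radius $r$, which is equivalent to $r<1/\gd$.

Conversely, if $r<1/\gd$ then $\Phi_r$ tends to infinity at the boundary of the ball and has a minimizer $\vec w^*$. The convex function $H(\vec w)-\Phi_r(\vec w^*)\sqrt{r^2-\|\vec w\|^2}$ is non-negative and vanishes at $\vec w^*$. Therefore $\vec0\in\partial H(\vec w^*)+\mu\vec w^*$ with $\mu=H(\vec w^*)/(r^2-\|\vec w^*\|^2)$. This means that $\vec w^*$ minimizes $\J_\mu$ and $r(\mu)=r$.

The L1-SVM solution is continuous in $\mu$ and its loss is non-decreasing in $\mu$. Thus, $r(\mu)$ is a continuous injection defined on an interval $(\mu_0,\infty)$. It is decreasing because $r^2\le1/\mu$ by (\ref{kkt}). \qed
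\end{proof}

\begin{remark}
The remaining values of $\mu$, if any, all give the hard margin solution. For $r\le1/R$ all $\theta_k$ equal $1$ and $\vec w^*_r$ is just $r^2$ times the mean pattern, so we shall assume $rR\ge1$. The quantity $\nu\equiv\mu_rr^2$ is the parameter of the $\nu$-SVM, whose monotone relation to $\mu$ is known \cite{CL}, and $M\equiv m\nu$ is at most the number of support vectors. For later use we record that, with $\mu=\mu_r$,
\begin{align}
\J^*_\mu&=\tfrac\mu2(r^2+q_r)\enspace,\label{Jstar}\\
\J_\mu(\vec w)-\J^*_\mu&=H(\vec w)-\mu(r^2-\vec w\cdot\vec w^*_r)+\tfrac\mu2\|\vec w-\vec w^*_r\|^2\enspace.\label{gap}
\end{align}
\end{remark}

The three algorithms can be analyzed together. Let
\[
\Sigma_t\equiv\sum_{j<t}\eta_j\enspace,\quad
D_t\equiv\sum_{j<t}(2\eta_jb_j+\eta_j^2R^2)\enspace,\quad
C_t\equiv D_t-2b_t\Sigma_t+r^2b_t^2\enspace.
\]
We call a pair $(r,T)$ with $rR\ge1$ and $T\ge1$ \emph{admissible} if $\Sigma_t\le r^2b_t$ for all $t\le T$. For such a pair we set $B\equiv1+rR$, $\bar\eta\equiv\eta_{T-1}$ and
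\[
\Er\equiv\frac{C_T}{b_T^2}+\frac{2B\bar\eta}{b_T}\enspace,\qquad
S\equiv\frac{R^2}{b_T^2}\sum_{t<T}\eta_t^2\enspace,\qquad
v\equiv S+\frac{B\bar\eta}{b_T}\enspace.
\]
These quantities depend on the data only through $R$. We need three lemmas, which are proved in the Appendix.

\begin{lemma}\label{lsched}
Let $rR\ge1$ and $\delta\le1$. The pair $(r,T)$ is admissible for MPCS if $\lambda b=r^{-2}$, and for MPVS if $T=[r^2R^2/(\epsilon\delta)]$. In both cases $\Er\le\zeta r^2$, $v\le3\delta r^2$ and $D_t\le(1+\zeta)r^2b_t^2$ for $t\le T$, where
\begin{equation}\label{zeta}
\zeta=\frac\delta2+\frac{4\delta}{rR}+2e^{-\delta T/(rR)^2}\ \ \mbox{(MPCS)}\enspace,\qquad
\zeta=\frac{\epsilon+\delta}{2-\epsilon}+\frac{6\delta}{rR}\ \ \mbox{(MPVS)}\enspace.
\end{equation}
For the mean perceptron $(r,T)$ is admissible for all $T\ge1$ and $\Er=r^2(1+rR)^2/T$.
\end{lemma}

Multiplying all $\eta_t$ and $b_t$ by a constant affects none of $\vec w_t$, $\Er$, $S$, $v$. Given an admissible pair we therefore normalize $b_T=1$. We fix $0<\varrho\le r$ with $\varrho<1/\gd$, abbreviate $\vec w^*_\varrho,\mu_\varrho,q_\varrho$ to $\vec w^*,\mu,q$ and set $\tau\equiv r^2-\varrho^2$. The slacks $\xi_k\equiv(1-\vec w^*\cdot\vec y_k)_+$ lie in $[0,B]$ and have mean $\mu q$.

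Novikoff's argument \cite{Nov} rests on an upper bound on $\|\vec a_t\|^2$ and a lower bound on $\vec w^*\cdot\vec a_t$. We keep track of the room left in the first and of the amount by which the second fails,
\[
Q_t\equiv D_t-\|\vec a_t\|^2\enspace,\qquad G_t\equiv\Sigma_t-\tau b_t-\vec w^*\cdot\vec a_t\enspace.
\]
The main point will be that on average $Q_t$ grows at least as fast as $G_t^2/q$. For parameters $c\ge0$ and $p\ge q$ we define $h_t\equiv(G_t-c)_+$ and
\[
V_t\equiv\frac{h_t^2}{p}-Q_t\enspace,\qquad
N_t\equiv\|\vec a_t-b_t\vec w^*\|^2+\frac{(h_t-pb_t)^2}{p}\enspace.
\]
Notice that $V_0=0$. The shift $c$ removes a term proportional to $1/q$ which would otherwise spoil the bounds near the hard margin end of the path. Finally, let $l_{t,k}\equiv(b_t-\vec a_t\cdot\vec y_k)_+$, $L_t\equiv\frac1m\sum_kl_{t,k}$ and $g_t\equiv\varrho^2b_t-\vec w^*\cdot\vec a_t$.

\begin{lemma}\label{lpot}
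For $t\le T$ it holds that $C_t\le\Er-B\bar\eta$ and
\begin{align}
N_t&=V_t+2b_t\min\{G_t,c\}+C_t+(\tau+p-q)b_t^2\enspace,\label{ident}\\
L_t&\ge\mu(g_t)_+\ge\mu(G_t)_+\enspace.\label{loss}
\end{align}
An update with $\vec y_k$ at $t<T$ gives
\begin{equation}\label{steps}
Q_{t+1}\ge Q_t+2\eta_tl_{t,k}\enspace,\qquad G_{t+1}\le G_t+\eta_t\xi_k\enspace.
\end{equation}
If $p=q$ and $c=B\bar\eta$, the expected change of $V$ caused by one random presentation at $t<T$ is at most $-2\eta_t\Gamma_t$, where $\Gamma_t\equiv L_t-\mu(g_t)_+\ge0$.
\end{lemma}

\begin{lemma}\label{ltail}
Let $\tau=0$, $\Lambda\ge\max\{\Er,4v\}$, $c=\Lambda$ and $p=q+\Lambda$. Under random presentation, with probability at least $1-e^{-\Lambda/(80v)}$ we have $N_t\le5\Lambda$ for all $t\le T$ reached by the algorithm.
\end{lemma}

We can now prove the main result. Let $d_T\equiv\|\vec w_T-\vec w^*_r\|^2$ if the algorithm makes at least $T$ updates and $d_T\equiv0$ otherwise. Earlier convergence is treated in Corollary \ref{cor}.

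\begin{theorem}\label{thmain}
Let $(r,T)$ be admissible and $r<1/\gd$. Under random presentation
\begin{equation}\label{mean}
\E\,d_T\le\Er\enspace.
\end{equation}
Moreover, for every $\Lambda\ge\max\{\Er,4v\}$
\begin{equation}\label{tail}
\Pr\{d_T>5\Lambda\}\le e^{-\Lambda/(80v)}\enspace.
\end{equation}
Finally, under any presentation in epochs, with $M=m\mu_rr^2$,
\begin{equation}\label{epochs}
d_T\le\Er+2Mv\enspace.
\end{equation}
\end{theorem}

\begin{proof}
Throughout $\varrho=r$, i.e., $\tau=0$. We first take $p=q$ and $c=B\bar\eta$. By Lemma \ref{lpot}, $V$ is a supermartingale. We stop it at the $T$-th update or at convergence, whichever comes first, and call $t^*$ the number of updates made by then. This takes finitely many presentations almost surely and $V$ assumes finitely many values, so $\E V_{t^*}\le0$. If $t^*=T$ then (\ref{ident}) gives $d_T\le N_T\le V_T+2c+C_T=V_T+\Er$. If $t^*<T$ then $L_{t^*}=0$, hence $G_{t^*}\le0$ by (\ref{loss}), and (\ref{ident}) gives $0\le N_{t^*}\le V_{t^*}+\Er$. In both cases $d_T\le V_{t^*}+\Er$, which proves (\ref{mean}). The bound (\ref{tail}) is immediate from Lemma \ref{ltail}.

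For presentation in epochs we take $p=q$ and $c=2M\bar\eta$. Let $t_j$ be the number of updates in the first $j$ epochs, with $t_{-1}=t_0=0$, and let the $T$-th update occur in epoch $J+1$. Fix $1\le j<J$ and put $\Delta_j\equiv\Sigma_{t_{j+1}}-\Sigma_{t_j}$. During epoch $j+1$ the vector $\vec a_t$ stays within distance $R\Delta_j$ of $\vec a_{t_j}$. Since $\eta_t$ and $b_t$ are non-decreasing, the presentation of $\vec y_k$ raises $Q$ by at least
\[
2\eta_tl_{t,k}\ge2\eta_{t_j}\theta_k(b_{t_j}-\vec a_{t_j}\cdot\vec y_k-R^2\Delta_j)\enspace.
\]
We sum over $k$ and use (\ref{kkt}), admissibility and the fact that $Q$ never decreases to get
\begin{equation}\label{ep1}
2m\mu\eta_{t_j}(G_{t_j})_+\le Q_{t_{j+1}}-Q_{t_j}+2MR^2\eta_{t_j}\Delta_j\enspace.
\end{equation}
In the preceding epoch all learning rates were at most $\eta_{t_j}$, so $G_{t_j}-G_{t_{j-1}}\le\eta_{t_j}m\mu q$ by (\ref{steps}). By convexity of $x_+^2$ the l.h.s. of (\ref{ep1}) is then at least $((G_{t_j})_+^2-(G_{t_{j-1}})_+^2)/q$. Summation over $j$, with $\eta_{t_j}\Delta_j\le\sum_{t_j\le t<t_{j+1}}\eta_t^2$, yields
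\[
(G_{t_{J-1}})_+^2/q\le Q_T+2MS\enspace,
\]
which holds trivially also for $J\le1$. The remaining at most two epochs raise $G$ by no more than $2\bar\eta m\mu q\le c$. Thus $h_T\le(G_{t_{J-1}})_+$ and $V_T\le2MS$. Now (\ref{ident}) gives $d_T\le2MS+4M\bar\eta+C_T$, and (\ref{epochs}) follows because $B\ge2$. \qed
\end{proof}

\begin{corollary}\label{cor}
Let $1/R\le r<1/\gd$ and $\delta\le1$. Consider MPCS with $\lambda b=r^{-2}$ after any number $T\ge1$ of updates, or MPVS after $T=[r^2R^2/(\epsilon\delta)]$ updates, and let $\zeta$ be given by (\ref{zeta}). Under random presentation $\E\,d_T\le\zeta r^2$, and for $0<\alpha\le1/2$
\begin{equation}\label{hp}
d_T\le5r^2\max\{\zeta,\,240\,\delta\ln\alpha^{-1}\}
\end{equation}
with probability at least $1-\alpha$. In epochs $d_T\le(\zeta+6M\delta)r^2$. If the algorithm converges in fewer than $T$ updates its final weight vector $\vec w$ satisfies $\|\vec w-\vec w^*_r\|^2\le\zeta r^2$. For the mean perceptron under random presentation
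\begin{equation}\label{mc}
\E\,d_T\le\frac{r^2(1+rR)^2}{T}\enspace.
\end{equation}
\end{corollary}

\begin{proof}
Upon convergence $H(\vec w)=0$, so $\vec w\cdot\vec w^*_r\ge r^2$ by (\ref{support}) and $\|\vec w-\vec w^*_r\|^2\le\|\vec w\|^2-r^2$. This is at most $\zeta r^2$ since $\|\vec a_t\|^2\le D_t\le(1+\zeta)r^2b_t^2$. The other claims combine Theorem \ref{thmain} with Lemma \ref{lsched}. \qed
\end{proof}

\begin{remark}\label{rmpath}
The parameters of MPVS do not involve $r$, so one run serves all radii. After $t$ updates the algorithm is near the soft margin solution of radius $r_t=\sqrt{\epsilon\delta t}/R$. By a union bound, (\ref{hp}) with $\ln(T/\alpha)$ in place of $\ln\alpha^{-1}$ holds simultaneously for all $t\le T$ with $1/R\le r_t<1/\gd$. On separable data $r_t$ reaches $1/\gd$ at $t=(\epsilon\delta)^{-1}R^2/\gd^2$, which is the asymptotic convergence time found in \cite{PT12}.
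\end{remark}

A small distance from $\vec w^*_r$ does not by itself imply a small loss. In addition, on inseparable data $\|\vec w^*_r\|$ stays bounded as $r\to\infty$, so that an error $\zeta r^2$ eventually says little. We therefore turn to the objective function. Given $0<\alpha<1$ we call a presentation \emph{late} if at that moment $t<T$ and $b_t\ge\alpha b_T$. Let $\bar{\vec w}$ be the average of $\vec w_t$ over the late presentations with weights $\eta_t$. This combines the averaged perceptron \cite{FS} with suffix averaging \cite{RSS}.

\begin{theorem}\label{thobj}
Let $(r,T)$ be admissible, $0<\alpha\le1/48$ and $\Er/\alpha^2\le\tau\le r^2/2$. Assume that $\varrho\equiv\sqrt{r^2-\tau}<1/\gd$ and let $\mu=\mu_\varrho$. Under random presentation, with probability at least $1-3\alpha$ either the algorithm converges in fewer than $T$ updates or
\begin{equation}\label{obj}
\J_\mu(\bar{\vec w})\le\left(1+\frac{24\,\tau}{\alpha^3r^2}\right)\J^*_\mu\enspace.
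\end{equation}
\end{theorem}

\begin{proof}
We take $p=q$ and $c=B\bar\eta$. Lemma \ref{lpot} gives $C_t\le\Er-c$, and $c\le\Er$ because $C_0\ge0$. Since $\Er\le\alpha^2\tau$, (\ref{ident}) leads to
\begin{equation}\label{NV}
0\le N_t\le V_t+(2\alpha^2+b_t^2)\tau\enspace.
\end{equation}
We shall exclude three events, each of probability at most $\alpha$.

First, $V+2\tau+2\sum\eta_t\Gamma_t$, with the sum running over the presentations made so far, is a non-negative supermartingale up to the $T$-th update and starts at $2\tau$. By the maximal inequality it stays below $2\tau/\alpha$ except with probability $\alpha$. Then
\begin{equation}\label{ev1}
N_t\le2\tau/\alpha\quad\mbox{for all }t\le T\enspace,\qquad\sum\eta_t\Gamma_t\le\tau/\alpha\enspace.
\end{equation}

Second, we show that $\vec w^*$ suffers a substantial loss on the late presentations. Let $\tilde G_t\equiv\Sigma_t-\vec w^*\cdot\vec a_t=G_t+\tau b_t$, which an update raises by at most $\eta_t\xi_k\le c$. Let $t'$ be the last index with $b_{t'}<\alpha$. By (\ref{NV}) the supermartingale $V+3\alpha^2\tau$ is non-negative up to the $t'$-th update. Hence $N_{t'}\le3\alpha\tau\le\tau/16$ except with probability $\alpha$. In that case $h_{t'}\le\alpha q+\sqrt{q\tau}/4$ and
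\[
\tilde G_{t'+1}\le2c+\left(\alpha+\tfrac18\right)(q+\tau)\enspace.
\]
If there is no such index we set $t'=-1$ and the same bound holds since $\tilde G_0=0$. On the other hand, if $T$ updates are made,
\[
\tilde G_T\ge\Sigma_T-\tfrac12(D_T+\|\vec w^*\|^2)=\tfrac12(q+\tau-C_T)\enspace.
\]
As $c,C_T\le\alpha^2\tau$, the sum of $\eta_t\xi_k$ over the late presentations is at least $\tilde G_T-\tilde G_{t'+1}\ge q/4$.

Third, this forces the sum $W$ of $\eta_t$ over the late presentations to be large. Consider the late presentations only for as long as their total weight, including the current one, does not exceed $\alpha/(4\mu)$. Whether a presentation qualifies is known before its pattern is drawn, so the sum of $\eta_t\xi_k$ over them has mean at most $\alpha q/4$. It reaches $q/4$ with probability at most $\alpha$. Outside this event $W>\alpha/(4\mu)$.

It remains to combine these facts. By (\ref{gap}), for a late presentation
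\[
\J_\mu(\vec w_t)-\J^*_\mu=\frac{\Gamma_t}{b_t}+\mu(\vec w^*\cdot\vec w_t-\varrho^2)_++\frac\mu2\|\vec w_t-\vec w^*\|^2\enspace.
\]
By (\ref{ev1}) the weighted average of the first term is at most $\tau/(\alpha^2W)\le4\mu\tau/\alpha^3$ and the third term is at most $\mu\tau/\alpha^3$. Admissibility gives $\|\vec a_t\|^2\le D_t\le r^2b_t^2+C_t$, whence $\|\vec w_t\|^2\le r^2+\tau$ and $\vec w^*\cdot\vec w_t-\varrho^2\le(\|\vec w_t\|^2-\varrho^2)/2\le\tau$. By convexity $\J_\mu(\bar{\vec w})-\J^*_\mu\le6\mu\tau/\alpha^3$, while $\J^*_\mu\ge\mu r^2/4$ by (\ref{Jstar}). \qed
\end{proof}

\begin{remark}\label{rmrates}
The constants in (\ref{obj}) are crude but do not depend on the data. Fix $\alpha$ and a target radius $\varrho\ge1/R$, and let $\tau/r^2$ be a small multiple of $\zeta$. By Lemma \ref{lsched}, relative accuracy $\zeta$ in the objective is reached after
\[
O\!\left(\frac{\varrho^2R^2}{\zeta}\right)\enspace,\qquad
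O\!\left(\frac{\varrho^2R^2}{\zeta}\ln\frac1\zeta\right)\enspace,\qquad
O\!\left(\frac{\varrho^2R^2}{\zeta^2}\right)
\]
updates of the mean perceptron, MPCS and MPVS, respectively. The last two are the bounds of \cite{PT12} with $\varrho$ in place of $1/\gd$. Earlier convergence of MPCS or MPVS is harmless, since the final vector has $\J_\mu(\vec w)/\J^*_\mu\le\|\vec w\|^2/\varrho^2=1+O(\zeta)$. We have no such guarantee for the mean perceptron, so its bounds are meant for inseparable data.
\end{remark}

For constant shrinking $\Phi_r$ governs the algorithm even on arbitrary sequences, and this gives a small constant in the long run. Let $r^2=1/(\lambda b)$ and
\[
\chi\equiv\frac{2-2s+\delta}{2-s}\enspace,\quad r_\pm\equiv r\chi^{\pm1/2}\enspace,\quad
\hat r^2\equiv r_+^2+\frac{sr^2(1+r_+R)}{1-s}\enspace.
\]
The condition under which \cite{PT12} proves convergence, written there as ${\cal A}<1$, is precisely $r_->1/\gd$. The second part of the next theorem covers the reverse inequality.

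\begin{theorem}\label{threg}
Let MPCS be presented with any sequence $\vec z_1,\dots,\vec z_I$ of patterns of length at most $R$. Let $\vec w_{(i)}$ be its weight vector when $\vec z_i$ arrives and $\pi_i\equiv(\hat r^2-\|\vec w_{(i)}\|^2)^{-1/2}$. Then, for every $\vec u$ with $\|\vec u\|<r_-$,
\begin{equation}\label{regret}
\sum_{i=1}^I\frac{(1-\vec w_{(i)}\cdot\vec z_i)_+}{\sqrt{\hat r^2-\|\vec w_{(i)}\|^2}}
\le\frac{s^{-1}+\sum_{i=1}^I(1-\vec u\cdot\vec z_i)_+}{\sqrt{r_-^2-\|\vec u\|^2}}\enspace.
\end{equation}
Moreover, let $r_-<1/\gd$, $rR\ge1$, $\delta\le1/2$ and $\mu=\mu_{r_-}$. Under random presentation the average $\hat{\vec w}_I\equiv\sum_i\pi_i\vec w_{(i)}/\sum_i\pi_i$ satisfies almost surely
\begin{equation}\label{longrun}
\limsup_{I\to\infty}\frac{\J_\mu(\hat{\vec w}_I)}{\J^*_\mu}\le\left(1+\frac\delta2\right)^2+\frac{6\delta}{rR}\enspace.
\end{equation}
\end{theorem}

\begin{proof}
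Consider an update (\ref{pole}) with a pattern $\vec z$ and loss $\ell\equiv1-\vec w_t\cdot\vec z\ge0$. From $sr^2R^2=\delta$ and the definition of $\chi$ we get
\[
r_+^2-\|\vec w_{t+1}\|^2\ge(1-s)^2(r_+^2-\|\vec w_t\|^2)+2s(1-s)r^2\ell\enspace.
\]
By induction $\|\vec w_t\|\le r_+$, so $\ell\le1+r_+R$. Let $\psi_t\equiv(r_+^2-\|\vec w_t\|^2)^{1/2}$. The inequality $\sqrt{x^2+2y}\ge x+y/\sqrt{x^2+y}$, valid for $x>0$ and $y\ge0$, gives
\[
\psi_{t+1}\ge(1-s)\psi_t+\frac{sr^2\ell}{\sqrt{\hat r^2-\|\vec w_t\|^2}}\enspace.
\]
Put $\psi_u\equiv(r_-^2-\|\vec u\|^2)^{1/2}$ and $F_t\equiv(r^2-\vec w_t\cdot\vec u)/\psi_u-\psi_t$. Since $r^2=r_+r_-$, the reverse Cauchy--Schwarz inequality $r_+r_--\|\vec w_t\|\|\vec u\|\ge\psi_t\psi_u$ of Acz\'el \cite{Acz} shows that $F_t\ge0$. Furthermore,
\[
F_{t+1}\le(1-s)F_t+sr^2\left(\frac{1-\vec u\cdot\vec z}{\psi_u}-\frac{\ell}{\sqrt{\hat r^2-\|\vec w_t\|^2}}\right)\enspace.
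\]
Summing over the updates and using $F_0\le r^2/\psi_u$ we obtain (\ref{regret}), because the other presentations add nothing to its l.h.s.

Now let $\vec u=\vec w^*_{r_-}$ and $q=q_{r_-}$. Convexity of $H$ and concavity of $(\hat r^2-\|\vec w\|^2)^{1/2}$ imply $\Phi_{\hat r}(\hat{\vec w}_I)\le I^{-1}\sum_i\pi_iH(\vec w_{(i)})$. The terms in (\ref{regret}) are bounded, so the strong law for martingales gives $\limsup\Phi_{\hat r}(\hat{\vec w}_I)\le\Phi_{r_-}(\vec u)=\mu\sqrt q$. For $\|\vec w\|<\hat r$ we have
\[
\J_\mu(\vec w)=\Phi_{\hat r}(\vec w)\sqrt{\hat r^2-\|\vec w\|^2}+\frac\mu2\|\vec w\|^2\le\frac{\Phi_{\hat r}(\vec w)^2}{2\mu}+\frac\mu2\hat r^2\enspace.
\]
By (\ref{Jstar}) the l.h.s. of (\ref{longrun}) is thus at most $(q+\hat r^2)/(q+r_-^2)$. Our assumptions give $s=\delta/(rR)^2\le\delta$ and $1\le\chi\le1+\delta/2$. Hence this ratio does not exceed $\hat r^2/r_-^2=\chi^2+\chi s(1+\sqrt\chi\,rR)/(1-s)$, which is at most the r.h.s. of (\ref{longrun}). \qed
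\end{proof}

\begin{remark}
The vector $\hat{\vec w}_I$ is the standard hyperbolic centroid, or Einstein midpoint \cite{Ung}, of the iterates. Theorem \ref{threg} shows that the maximal allowed strength of shrinking in \cite{PT12} is the point where the algorithm passes from the hard margin problem to the soft margin one.
\end{remark}

\section{Optimality and Comparison with Other Algorithms}
After $T$ updates the weight vector of a perceptron-like algorithm lies in the span of at most $T$ patterns. The following bounds use only this property and hence apply to kernel expansions obtained by any method. The first rests on the simplex example familiar from coresets \cite{GJ}.

\begin{theorem}\label{thlow}
Let $rR>1$ and $T\ge1$. Over training sets with $r<1/\gd$, the supremum of the squared distance from $\vec w^*_r$ to the nearest span of $T$ patterns is at least
\begin{equation}\label{low1}
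r^2\,\frac{r^2R^2-1}{T+r^2R^2-1}\enspace.
\end{equation}
Moreover, for $rR\ge4$ and $0<\zeta\le1/64$ there is a training set with the following property. If a possibly random set ${\cal S}$ of patterns satisfies $\E\,{\rm dist}^2(\vec w^*_\varrho,{\rm span}\,{\cal S})\le\zeta\varrho^2$ for all $\varrho\in[r/2,r]$ with $\varrho<1/\gd$, then
\begin{equation}\label{low2}
\E|{\cal S}|\ge2^{-17}\,\frac{r^2R^2}{\zeta^2}\enspace.
\end{equation}
\end{theorem}

\begin{proof}
Below all vectors $\vec e$ are orthonormal. Let $\vec y_k=\beta\vec e_0+\sigma\vec e_k$ with $0<\beta<1/r$ and $\sigma=\sqrt{R^2-\beta^2}$, and let $\bar{\vec y}$ be the mean pattern. For large $m$ we have $r^2\bar{\vec y}\cdot\vec y_k<1$ for all $k$. Then $r^2\bar{\vec y}$ satisfies the optimality conditions with $\theta_k=1$ and $\mu=r^{-2}$, and by (\ref{kkt}) it equals $\vec w^*_r$. This vector is within $r^2\sigma/\sqrt m$ of $r^2\beta\vec e_0$, whose squared distance from the span of any $T$ distinct patterns is $r^4\beta^2\sigma^2/(T\beta^2+\sigma^2)$. Letting $m\to\infty$ and then $\beta\to1/r$ we arrive at (\ref{low1}).

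For the second claim we stack such examples in layers. Let $J=[1/(64\zeta)]$, $K=[Jr^2R^2/4]+1$ and $\beta_j=(2-j/J)/r$ for $0\le j\le J$. Layer $j=1,\dots,J$ consists of the $K$ patterns
\[
\vec y_{j,i}=\beta_j\vec e_0+\tfrac R2\vec e_{j,i}\enspace,\qquad i=1,\dots,K\enspace,
\]
each repeated $2^{J-j}$ times. All have length at most $R$. Let $\bar{\vec y}_j$ be the mean of the patterns in layers $j,\dots,J$ and $\bar\beta_j\in[1/r,2/r]$ its component along $\vec e_0$. Define $\varrho_j\in[r/2,r]$ by $\varrho_j^{-2}=\bar\beta_j\beta_{j-1}$. For $j'<j$ we have $\bar{\vec y}_j\cdot\vec y_{j',i}=\bar\beta_j\beta_{j'}\ge\varrho_j^{-2}$, whereas for $j'\ge j$
\[
\bar{\vec y}_j\cdot\vec y_{j',i}\le\bar\beta_j\beta_j+\frac{R^2}{4K}<\bar\beta_j\beta_j+\frac1{Jr^2}\le\varrho_j^{-2}\enspace.
\]
Thus $\varrho_j^2\bar{\vec y}_j$ satisfies the optimality conditions with $\theta=1$ on layers $j,\dots,J$ and $\theta=0$ elsewhere. It has non-zero loss and by (\ref{kkt}) it equals $\vec w^*_{\varrho_j}$.

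Layer $j$ supplies at least half of the patterns averaged in $\bar{\vec y}_j$, so $\vec w^*_{\varrho_j}\cdot\vec e_{j,i}\ge\varrho_j^2R/(4K)$. If $\vec y_{j,i}\notin{\cal S}$ then $\vec e_{j,i}$ is orthogonal to ${\rm span}\,{\cal S}$. Let $K_j$ be the number of distinct patterns of layer $j$ in ${\cal S}$. Using $K\le Jr^2R^2/2$ we find
\[
\frac{{\rm dist}^2(\vec w^*_{\varrho_j},{\rm span}\,{\cal S})}{\varrho_j^2}\ge(K-K_j)\frac{\varrho_j^2R^2}{16K^2}\ge\frac{1-K_j/K}{32J}\ge2\zeta\left(1-\frac{K_j}K\right)\enspace.
\]
Hence $\E K_j\ge K/2$ for every $j$ and $\E|{\cal S}|\ge J^2r^2R^2/8$. Since $J\ge1/(128\zeta)$ this gives (\ref{low2}). \qed
\end{proof}

For $1\ll r^2R^2\ll T$ the bounds (\ref{mc}) and (\ref{low1}) both behave like $r^4R^2/T$, so (\ref{mc}) is optimal including its leading constant. MPVS with $\epsilon\le\zeta/2$ and $\delta=\zeta/14$ approximates every $\vec w^*_\varrho$ with $1/R\le\varrho\le r$ to mean squared error $O(\zeta\varrho^2)$. For $\epsilon$ of order $\zeta$ this takes $O(r^2R^2/\zeta^2)$ updates, which by (\ref{low2}) is optimal up to a constant among bounds independent of $m$. The additional factor $1/\zeta$ paid by variable shrinking is therefore the unavoidable cost of computing the whole path.

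Let us compare the bound $O(r^2R^2/\zeta)$ of Remark \ref{rmrates} with earlier guarantees of relative accuracy $\zeta$. The analysis of the stochastic batch perceptron \cite{CSS} requires $O(\|\vec w^*_r\|^2R^2/\zeta^2)$ updates and controls the norm and the loss separately. Since $r^2\le2\J^*_\mu/\mu$, our bound is of lower order whenever the regularization term accounts for a fraction of $\J^*_\mu$ much larger than $\zeta$. Stochastic gradient descent with suffix averaging \cite{RSS,SSS} is guaranteed to succeed in $O(R^2/(\mu\zeta\J^*_\mu))$ steps, which by (\ref{Jstar}) is $\nu^{-2}$ times our bound. That figure counts all presentations, however, while ours counts updates, and we claim no saving in the number of presentations. It is the updates that bound the number of support vectors and, when the $m$ inner products with the weight vector are cached as in \cite{CSS}, the number of kernel evaluations. Like the method of \cite{CSS}, MPCS and the mean perceptron select their point on the path through a parameter other than $\mu$. MPVS needs no such parameter.

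\section{Conclusions}
Shrinking applied on margin errors only is a multiplicative regularization of the hinge loss, and the resulting perceptron descends the regularized loss in hyperbolic geometry. When the shrinking is too strong for the hard margin problem the algorithm solves a 1-norm soft margin problem, on separable and inseparable data alike. Constant shrinking fixes a point of the regularization path, and variable shrinking traverses the path with a number of updates of optimal order. Our results are theoretical, and the practical merits of the algorithms in this regime remain to be tested.

\appendix
\section{Proof of Lemma \ref{lsched}}
\begin{proof}
For MPCS and MPVS we have $\bar\eta/b_T\le\eta/b=\delta/R^2$ and $B\le2rR$, so $B\bar\eta/b_T\le2\delta r^2/(rR)$. The bound on $v$ will therefore follow from $S\le\delta r^2$.

For MPCS $s=\delta/(rR)^2$ and $\chi=(2-2s+\delta)/(2-s)\le1+\delta/2$. Summation of geometric series gives
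\[
\frac{\Sigma_t}{b_t}=r^2\left(1-(1-s)^t\right)\enspace,\quad
\frac{D_t}{b_t^2}=\chi r^2\left(1-(1-s)^{2t}\right)\enspace,\quad
S\le\frac{\delta r^2}{2-s}\enspace.
\]
Hence the pair is admissible and $C_T/b_T^2\le r^2(\delta/2+2e^{-sT})$.

For MPVS we use $(j+1)\sum_{k=1}^tk^j\le t(t+1)^j$, valid for integers $j\ge0$ \cite[Lemma 1]{PT12}, with $j=n$ and $j=2n$. Since $(2n+1)\epsilon=2-\epsilon$ we get for $t\le T$
\[
\frac{\Sigma_t}{b_t}\le\frac{\epsilon\delta t}{R^2}\le r^2\enspace,\qquad
\frac{D_t}{b_t^2}\le\frac{2+\delta}{2-\epsilon}\,r^2\enspace,\qquad
S\le\frac{\delta r^2}{2-\epsilon}\enspace.
\]
Moreover, $\sum_{k=1}^Tk^n\ge\epsilon T^{n+1}\ge\epsilon(T-n)(T+1)^n$ by Bernoulli's inequality, and $\epsilon(T-n)=\epsilon(T+1)-1\ge r^2R^2/\delta-1$. Thus $\Sigma_T/b_T\ge r^2-\delta/R^2$ and $C_T/b_T^2\le r^2(\epsilon+\delta)/(2-\epsilon)+2\delta/R^2$. In both cases adding $2B\bar\eta/b_T$ gives $\Er\le\zeta r^2$.

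For the mean perceptron $\Sigma_t=t=r^2b_t$ and $D_T=T(T-1)/r^2+TR^2$. Therefore $C_T/b_T^2=r^2(r^2R^2-1)/T$, to which we add $2B\bar\eta/b_T=2r^2(1+rR)/T$. \qed
\end{proof}

\section{Proof of Lemma \ref{lpot}}
\begin{proof}
For $t<T$ admissibility gives $r^2(b_t+b_{t+1})\ge2\Sigma_{t+1}-\eta_t$, so
\[
C_{t+1}-C_t=\eta_t^2R^2+(b_{t+1}-b_t)\left(r^2(b_t+b_{t+1})-2\Sigma_{t+1}\right)\ge-\bar\eta(b_{t+1}-b_t)\enspace.
\]
Summing from $t$ to $T-1$ we obtain $C_t\le C_T+\bar\eta\le\Er-B\bar\eta$.

Identity (\ref{ident}) follows by expanding $N_t$ and substituting $\|\vec a_t\|^2=D_t-Q_t$, $\vec w^*\cdot\vec a_t=\Sigma_t-\tau b_t-G_t$, $\|\vec w^*\|^2=r^2-\tau-q$ and $G_t-h_t=\min\{G_t,c\}$.

By (\ref{kkt}) at radius $\varrho$ we have $L_t\ge\frac1m\sum_k\theta_k(b_t-\vec a_t\cdot\vec y_k)=\mu g_t$. Together with $L_t\ge0$ and $g_t-G_t=r^2b_t-\Sigma_t\ge0$ this proves (\ref{loss}).

An update changes $\|\vec a_t\|^2$ by $2\eta_t(b_t-l_{t,k})+\eta_t^2\|\vec y_k\|^2$ and $G_t$ by $\eta_t(1-\vec w^*\cdot\vec y_k)-\tau(b_{t+1}-b_t)$, which gives (\ref{steps}). If $c=B\bar\eta$ then $\eta_t\xi_k\le c$, and by convexity
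\[
h_{t+1}^2-h_t^2\le2\eta_t\xi_k(G_t+\eta_t\xi_k-c)_+\le2\eta_t\xi_k(G_t)_+\enspace.
\]
For $p=q$ the change of $V$ is thus at most $2\eta_t((G_t)_+\xi_k/q-l_{t,k})$. This bound holds also when $\vec y_k$ causes no update, since then $l_{t,k}=0$ and $V$ is unchanged. Its average over $k$ is $2\eta_t(\mu(G_t)_+-L_t)\le-2\eta_t\Gamma_t$. \qed
\end{proof}

\section{Proof of Lemma \ref{ltail}}
\begin{proof}
As in \cite{RSS} we use the fact that the fluctuations are controlled by the distance being bounded. By (\ref{ident}), $V_t\le\Lambda$ implies $N_t\le5\Lambda$. Consider a state with $t<T$ and $V_t\le\Lambda$ in which the algorithm has not converged. The pattern $\vec y_k$ of the next update is uniform on the current margin errors, and $\E'$ will denote the corresponding expectation. If these errors form a fraction $P$ of the training set then $\E'\xi_k\le\mu q/P$ and $\E'l_{t,k}=L_t/P$. By (\ref{loss}),
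\begin{equation}\label{cond}
\E'l_{t,k}\ge(G_t)_+\,\E'\xi_k/p\enspace.
\end{equation}
With $\omega\equiv1/(40v)$ we claim that
\begin{equation}\label{mgf}
\ln\E'e^{\omega(V_{t+1}-V_t)}\le20\,\omega^2\Lambda\eta_t^2R^2\enspace.
\end{equation}
If $G_t\le\Lambda-v$ then $h_t=h_{t+1}=0$, so $V$ cannot increase and (\ref{mgf}) holds. Otherwise $G_t-h_t\ge\Lambda-v$. By (\ref{steps}) and $\eta_t\xi_k\le\eta_tB\le v$ we have
\[
V_{t+1}-V_t\le\frac{\eta_t\xi_k(2h_t+v)}p-2\eta_tl_{t,k}=X+Y\enspace,
\]
where $X\equiv\kappa\xi_k$ with $\kappa\equiv\eta_t(2(h_t-pb_t)+v)/p$, and $Y\equiv2\eta_t(b_t\xi_k-l_{t,k})$. From (\ref{cond}) and $v\le\Lambda/4$ we get
\[
\E'(X+Y)\le\eta_t(3v-2\Lambda)\,\E'\xi_k/p\le-\tfrac54\eta_t\Lambda\,\E'\xi_k/p\enspace.
\]
The bound $N_t\le5\Lambda$ and $p\ge\Lambda$ give $|\kappa|\le5\eta_t\sqrt{\Lambda/p}$. Hence $|2\omega X|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$ leads to
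\[
\ln\E'e^{2\omega X}\le2\omega\E'X+4\omega^2\kappa^2B\,\E'\xi_k\le2\omega\E'X+\tfrac52\omega\eta_t\Lambda\,\E'\xi_k/p\enspace.
\]
Also $|Y|\le2\eta_tR\|\vec a_t-b_t\vec w^*\|\le2\eta_tR\sqrt{5\Lambda}$, so by Hoeffding's lemma
\[
\ln\E'e^{2\omega Y}\le2\omega\E'Y+40\,\omega^2\Lambda\eta_t^2R^2\enspace.
\]
By the Cauchy--Schwarz inequality $\ln\E'e^{\omega(X+Y)}$ is at most half the sum of the last two bounds, which proves (\ref{mgf}).

Let us stop $V$ when it first exceeds $\Lambda$, at convergence or at $t=T$, whichever comes first. By (\ref{mgf}) the stopped value satisfies $\E e^{\omega V}\le e^{20\omega^2\Lambda S}\le e^{\omega\Lambda/2}$. Markov's inequality bounds the probability that it exceeds $\Lambda$ by $e^{-\omega\Lambda/2}=e^{-\Lambda/(80v)}$. \qed
\end{proof}

\end{document}
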